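\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{When does Cram\'er's theorem hold on every Borel set?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the nondegenerate laws on $\R^d$ for which Cram\'er's theorem holds as an exact limit on every Borel set that is relatively compact in the interior of the convex hull of the support. The limit is required to be the essential infimum of a lower semicontinuous function with respect to some $\sigma$-finite measure, and no moments are assumed. Using Freiman's theorem, we show that this measure must be equivalent to the Haar measure of a coset of a divisible group. On the real line the classification covers all Borel sets, and a nonatomic law qualifies exactly when the singular parts of its convolution powers decay superexponentially. If semicontinuity is dropped, laws whose convolution powers are all singular continuous can occur.
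\end{abstract}

\section{Main result}

Let $X_1,X_2,\dots$ be i.i.d.\ random vectors in $\R^d$ whose law $\mu$ is not carried by an affine hyperplane. Put $S_n=X_1+\dots+X_n$, denote the law of $S_n/n$ by $\mu_n$, and set
\[
\Lambda(\lambda)=\log\EE e^{\langle\lambda,X_1\rangle}\in(-\infty,\infty],
\qquad
\Lambda^*(x)=\sup_{\lambda\in\R^d}\{\langle\lambda,x\rangle-\Lambda(\lambda)\}.
\]
Cram\'er's theorem, in the form due to Bahadur and Zabell \cite{BZ}, states that every bounded Borel set $A$ satisfies
\begin{equation}\label{eq:cramer}
-\inf_{A^\circ}\Lambda^*\le\liminf_{n\to\infty}\frac1n\log\mu_n(A)
\le\limsup_{n\to\infty}\frac1n\log\mu_n(A)\le-\inf_{\overline A}\Lambda^*.
\end{equation}
This is true for every law, degenerate or not. If $\Lambda$ is finite near the origin, then $A$ may be unbounded and $\Lambda^*$ has compact level sets; see \cite[Corollary~6.1.6]{DZ}.

For a general Borel set the two ends of \eqref{eq:cramer} are far apart. Zapata \cite{Z1,Z2} showed that for Gaussian maxima, and for a class of heavy-tailed maxima, the analogous gap closes on the right tail once the infimum is replaced by the Lebesgue essential infimum. For sums, Barbe and Broniatowski \cite{BB} had obtained an exact limit on all Borel sets under regularity conditions on $\mu$. For fair $\pm1$ signs, on the other hand, there is no limit even when $A=\{0\}$. We ask which laws admit an exact limit on all Borel sets, why the limit is an essential infimum, and what singles out Lebesgue measure.

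In order not to prejudge the last question, we leave the reference measure free. We say that $\mu$ satisfies a \emph{sharp large deviation principle} (sharp LDP) if there are a $\sigma$-finite Borel measure $\nu$ and a lower semicontinuous function $I\colon\R^d\to[0,\infty]$ such that
\begin{equation}\label{eq:LDP}
\lim_{n\to\infty}\frac1n\log\mu_n(A)=-\,\nu\text{-}\!\essinf_{x\in A}I(x)
\end{equation}
for every Borel set $A$. The essential infimum over a null set is $+\infty$. Let $\Omega$ be the interior of the convex hull of the support of $\mu$. If \eqref{eq:LDP} is required only when $\overline A$ is a compact subset of $\Omega$, we speak of a \emph{local sharp LDP}.

The answer involves the groups
\[
H=V\oplus D,
\]
where $V$ is a linear subspace of $\R^d$ and $D$ is a countable $\Q$-linear subspace of $V^\perp$. We write $\pi$ for the orthogonal projection onto $V^\perp$. The \emph{Haar measure} $m$ of a coset $x_0+H$ is the sum of the Lebesgue measures of the affine spaces $x_0+y+V$, $y\in D$. It is counting measure if $V=\{0\}$. A \emph{form on $H$} is an additive map $\ell\colon H\to\R$ that is linear on $V$. We denote by $\mu_n^s$ the part of $\mu_n$ that is singular with respect to $m$.

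\begin{theorem}\label{thm:main}
The law $\mu$ satisfies a local sharp LDP if and only if there are $x_0\in\R^d$ and a group $H=V\oplus D$ as above such that $\mu(x_0+H)=1$ and
\begin{enumerate}
\item[(a)] $\mu_n^s(K)^{1/n}\to0$ for every compact set $K\subset\Omega$;
\item[(b)] the atoms of $\pi(X_1-x_0)$ generate $D$ as a semigroup;
\item[(c)] every form $\ell$ on $H$ with $\EE e^{\ell(X_1-x_0)}<\infty$ is the restriction of a linear functional on $\R^d$.
\end{enumerate}
In this case one can take $\nu=m$ and $I=\Lambda^*$. For any admissible pair $(\nu,I)$, the measure $\nu$ is equivalent to $m$ on $\Omega$, and $I=\Lambda^*$ almost everywhere on $\Omega$.
\end{theorem}

No invariance or regularity of $\nu$ is assumed, so the main task is to produce the group. We show that \eqref{eq:LDP} forces a bounded doubling property along a sequence of small scales, and we then apply the theorems of Balog--Szemer\'edi--Gowers and Freiman.

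Lebesgue measure is not the only possibility. A law carried by $\Q\cap[0,1]$ that charges each point of this set satisfies (a)--(c) with $H=\Q$ and $x_0=1/2$. If $\Q$ is replaced by $\Q+\Q\sqrt2$, then (c) says that the coefficient of $\sqrt2$ has no nontrivial exponential moment. A finitely supported law never qualifies, since a finitely generated divisible group is trivial.

In the following cases the restriction on $A$ can be removed. Let $s_n$ be the mass of the Lebesgue-singular part of the convolution power $\mu^{*n}$.

\begin{corollary}\label{cor:global}
\begin{enumerate}
\item[(i)] If $d=1$, then $\mu$ satisfies a sharp LDP if and only if the conditions of Theorem~\ref{thm:main} hold with $\Omega$ in place of $K$ in (a).
\item[(ii)] If $\Lambda$ is finite near the origin and $\mu$ vanishes on the supporting hyperplanes of $\overline\Omega$, then the sharp LDP is equivalent to the local sharp LDP.
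\end{enumerate}
In particular, suppose that $\mu$ vanishes on all affine hyperplanes, and that either $d=1$ or $\Lambda$ is finite near the origin. Then $\mu$ satisfies a sharp LDP if and only if
\begin{equation}\label{eq:rad}
\lim_{n\to\infty}s_n^{1/n}=0,
\end{equation}
and one can then take Lebesgue measure for $\nu$ and $\Lambda^*$ for $I$.
\end{corollary}

Condition \eqref{eq:rad} holds whenever some convolution power has a density, however irregular. By the Riemann--Lebesgue lemma, $\limsup_{|\xi|\to\infty}|\widehat\mu(\xi)|^n\le s_n$, so \eqref{eq:rad} forces $\widehat\mu$ to vanish at infinity. Thus an arbitrarily small admixture of the Cantor law destroys the sharp LDP of a Gaussian law on the line, for every choice of $\nu$.

The essential infimum in \eqref{eq:LDP} is not an extra assumption. The next statement applies to any sequence of laws, including those of normalized maxima.

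\begin{theorem}\label{thm:repr}
Let $(P_n)$ be probability measures on a measurable space, and let $v_n\to\infty$. Suppose that $J(A)=-\lim_n v_n^{-1}\log P_n(A)$ exists in $[0,\infty]$ for every measurable set $A$. Then there is a measurable function $I$ with values in $[0,\infty]$ such that $J(A)=\nu\text{-}\!\essinf_AI$ for all $A$, where $\nu=\sum_n2^{-n}P_n$.
\end{theorem}

Hence a sharp LDP adds to the existence of the limits only the customary semicontinuity of the rate function. This requirement is superfluous for nonatomic infinite convolutions of discrete laws on the line, such as Bernoulli convolutions, but it cannot be dropped in general.

\begin{theorem}\label{thm:exist}
Let $d=1$, and allow limits to equal $-\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\mu$ is nonatomic and is the law of an almost surely convergent series of independent discrete random variables. Then $\lim_n\frac1n\log\mu_n(A)$ exists for every Borel set $A$ if and only if some $\mu^{*n}$ is absolutely continuous.
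\item[(ii)] There is a law $\mu$ whose convolution powers are all nonatomic and singular, and for which $\lim_n\frac1n\log\mu_n(A)$ exists for every Borel set $A$.
\end{enumerate}
\end{theorem}

\section{Proof of the main result}

If $x\in\Omega$, Fatou's lemma shows that $\lambda\mapsto\EE e^{\langle\lambda,X_1-x\rangle}$ is lower semicontinuous and tends to infinity with $|\lambda|$. The supremum defining $\Lambda^*(x)$ is therefore attained. In particular, the convex function $\Lambda^*$ is finite and continuous on $\Omega$.

Whenever $\Lambda(\lambda)<\infty$, let $\PP^\lambda$ be a probability under which the $X_i$ are i.i.d.\ with law $e^{\langle\lambda,x\rangle-\Lambda(\lambda)}\mu(dx)$. The law of $S_n/n$ under $\PP^\lambda$ is
\[
\mu_n^\lambda(dx)=e^{n(\langle\lambda,x\rangle-\Lambda(\lambda))}\mu_n(dx),
\]
which is equivalent to $\mu_n$.

The first three lemmas serve for the necessity of (a)--(c), and the next two for their sufficiency.

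\begin{lemma}\label{lem:tilt}
Suppose that $\mu$ satisfies a local sharp LDP with the pair $(\nu,I)$. Then $\nu$ charges every ball in $\Omega$, and $I=\Lambda^*$ $\nu$-almost everywhere on $\Omega$. Moreover, if $\nu(A\cap\Omega)>0$, then there is $\lambda$ with $\Lambda(\lambda)<\infty$ and $\mu_k^\lambda(A)^{1/k}\to1$.
\end{lemma}

\begin{proof}
Let $B$ be an open ball with closure in $\Omega$. Comparing \eqref{eq:cramer} and \eqref{eq:LDP} gives $\nu\text{-}\!\essinf_BI=\inf_B\Lambda^*<\infty$, so $\nu(B)>0$. Using a countable base of such balls, we get $I\ge\Lambda^*$ almost everywhere on $\Omega$. Since $\inf_BI\le\inf_B\Lambda^*$, lower semicontinuity gives $I\le\Lambda^*$ on $\Omega$.

If $\nu(A\cap\Omega)>0$, choose $x\in\Omega$ such that $\nu(A\cap B(x,r))>0$ for all $r>0$, and choose $\lambda$ with $\Lambda^*(x)=\langle\lambda,x\rangle-\Lambda(\lambda)$. For small $r$, \eqref{eq:LDP} yields
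\[
\liminf_{k\to\infty}\frac1k\log\mu_k^\lambda\bigl(A\cap B(x,r)\bigr)\ge\Lambda^*(x)-|\lambda|r-\sup_{B(x,r)}\Lambda^*.
\]
The right side tends to $0$ with $r$.
\end{proof}

Call a measure \emph{flat} if it is nonzero and absolutely continuous with respect to the Lebesgue measure of an affine subspace, possibly a point. Let $\mathcal Q_j$ be the partition of $\R^d$ into half-open dyadic cubes of side $2^{-j}$.

Suppose that an infinite set $\mathcal J\subset\mathbb N$ and positive integers $(M_j)_{j\in\mathcal J}$ are given. A finite measure is \emph{small} if for each $\eps>0$ there is $C$ such that, for all large $j\in\mathcal J$, all but $\eps$ of its mass lies in at most $CM_j$ cubes of $\mathcal Q_j$. Smallness of $\rho$ passes to finite measures that are absolutely continuous with respect to $\rho$, and to the image of $\rho$ under $x\mapsto2x$.

We use the following combination of the Balog--Szemer\'edi--Gowers theorem and Freiman's theorem; see \cite[Chapters~2 and~5]{TV}. \emph{For every $\kappa>0$ there are $r$ and $C$ with the following property. If a finite nonempty subset $T$ of a torsion-free abelian group contains at least $\kappa|T|^3$ solutions of $x+x'=y+y'$, then there is a progression
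\[
P=\{a+k_1v_1+\dots+k_rv_r:\ k_i\in\Z,\ 0\le k_i<N_i\}
\]
with $N_1\cdots N_r\le C|T|$ and $|P\cap T|\ge|T|/C$.}

\begin{lemma}\label{lem:freiman}
Let $\rho$ be a compactly supported measure of mass at most one such that $\rho$ and $\rho*\rho$ are small. Suppose that, for some $c_0>0$ and all large $j\in\mathcal J$, the cubes $Q\in\mathcal Q_j$ with $\rho(Q)\le1/M_j$ have total mass at least $c_0$. Then there is a flat measure $\sigma\le\rho$.
\end{lemma}

\begin{proof}
Throughout, $j\in\mathcal J$ is large and the constants do not depend on $j$. Let $p_j$ be the measure on $2^{-j}\Z^d$ obtained by moving the $\rho$-mass of each cube to its lower corner. By smallness, there is $C_1$ such that, for every $c>0$, the cubes of mass less than $c/M_j$ have total mass at most $c_0/4+C_1c$. Hence, for a sufficiently small $c>0$, the set
\[
T_j=\{x:\ c/M_j\le p_j(x)\le1/M_j\}
\]
satisfies $p_j(T_j)\ge c$. It follows that $cM_j\le|T_j|\le M_j/c$.

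Since $\rho*\rho$ is small, there is a set $F_j$ with $|F_j|\le C_2M_j$ and $(p_j*p_j)(F_j^c)\le c^2/2$; rounding costs only a factor $2^d$ in $C_2$. Each pair in $T_j^2$ has mass at most $M_j^{-2}$, so at least $c^2M_j^2/2$ of these pairs have their sum in $F_j$. By the Cauchy--Schwarz inequality, $x+x'=y+y'$ has at least $c^4M_j^3/(4C_2)\ge c^7|T_j|^3/(4C_2)$ solutions in $T_j$.

The theorem quoted above provides progressions $P_j$ of a fixed rank $r$, with parameters $a_j,v_{ij},N_{ij}$, such that
\[
\prod_iN_{ij}\le C_3M_j,\qquad |P_j\cap T_j|\ge M_j/C_3.
\]
Along a subsequence, each sequence $(N_{ij})_j$ is either constant or tends to infinity. By the pigeonhole principle, we may fix the values of the coordinates of the first kind at the price of increasing $C_3$. So we assume that $N_{ij}\to\infty$ for every $i$, allowing $r=0$.

Let $u_j$ be the law of $a_j+\sum_ik_iv_{ij}$ when the $k_i$ are independent and uniform on their ranges. Let $\sigma_j$ be the restriction of $p_j$ to $P_j\cap T_j$. Then
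\[
\sigma_j\le p_j,\qquad\sigma_j\le C_3u_j,\qquad\sigma_j(\R^d)\ge c/C_3.
\]
All the $\sigma_j$ are carried by one ball $B$, of diameter $R$ say. If $v_{ij}\ne0$, conditioning on all coordinates but $k_i$ gives
\[
\frac{c}{C_3^2}\le u_j(B)\le\frac1{N_{ij}}+\frac{R}{N_{ij}|v_{ij}|}.
\]
Thus the vectors $N_{ij}v_{ij}$ are bounded. So are the $a_j$, because $P_j$ meets $B$. Along a further subsequence, $a_j\to a$, $N_{ij}v_{ij}\to w_i$, and $\sigma_j$ converges weakly to a nonzero measure $\sigma$.

The measures $u_j$ converge weakly to the image $u$ of Lebesgue measure on $[0,1]^r$ under $t\mapsto a+\sum_it_iw_i$. This measure is absolutely continuous on $a+\operatorname{span}(w_1,\dots,w_r)$. Since $p_j\to\rho$ weakly, we obtain $\sigma\le\rho$ and $\sigma\le C_3u$.
\end{proof}

The next lemma is the central step. It turns subexponential lower bounds into smallness. For Theorem~\ref{thm:main} we need only $\Gamma=\{0\}$.

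\begin{lemma}\label{lem:flat}
Let $\nu_0$ be a compactly supported probability measure and $\Gamma\subset\R^d$ a countable set. Suppose that every Borel set $A$ with $\nu_0(A)>0$ is charged by some $\mu_n$ and satisfies
\begin{equation}\label{eq:subexp}
\sup_{\gamma\in\Gamma}\ \liminf_{k\to\infty}\mu_k^\lambda(A+\gamma)^{1/k}=1
\end{equation}
for some $\lambda=\lambda(A)$ with $\Lambda(\lambda)<\infty$. Then there are $n$ and a flat measure $\sigma$ with $\sigma\le\nu_0$ and $\sigma\le\mu_n$.
\end{lemma}

\begin{proof}
List the cubes of $\mathcal Q_j$ in order of decreasing $\nu_0$-mass. Let $M_j$ be the least integer such that the union $A_j$ of the first $M_j$ cubes has $\nu_0(A_j)\ge1/2$. Let $B_j$ be the complement of the first $M_j-1$ cubes. Then $\nu_0(B_j)>1/2$, and each cube in $B_j$ has mass at most $1/M_j$.

Choose a finite measure $\omega$ with respect to which $\nu_0$ and all the measures $\mu_k(\,\cdot+\gamma)$ are absolutely continuous. Along some infinite set $\mathcal J$, the indicators of $A_j$ and $B_j$ converge weak$^*$ in $L^\infty(\omega)$ to Borel functions $g$ and $h$ with values in $[0,1]$. Both have $\nu_0$-integral at least $1/2$. In particular, $A=\{g\ge1/4\}$ has positive $\nu_0$-measure. Fix $\lambda=\lambda(A)$.

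We claim that every $\mu_n$ is small. Fix $n$ and $\eps\in(0,1)$. By \eqref{eq:subexp}, there are $\gamma$ and $k$ with $\mu_{kn}^\lambda(A+\gamma)>8(1-\eps)^k$. Weak$^*$ convergence then gives
\begin{equation}\label{eq:uniform}
\mu_{kn}^\lambda(A_j+\gamma)>2(1-\eps)^k\qquad\text{for all large }j\in\mathcal J.
\end{equation}
Note that $k$ does not depend on $j$. Put $C=k(k+1)^d(1-\eps)^{-k}$, and let $E_j$ be the union of the cubes of $\mathcal Q_j$ whose $\mu_n^\lambda$-mass exceeds $1/(CM_j)$. There are at most $CM_j$ of them.

The measure $\mu_{kn}^\lambda$ is the law of the average of independent vectors $Y_1,\dots,Y_k$ with law $\mu_n^\lambda$. Given all of them but $Y_i$, the average lies in $A_j+\gamma$ only if $Y_i$ lies in a certain translate of the dilate $kA_j$. This translate meets at most $(k+1)^dM_j$ cubes. The probability that this happens with $Y_i\notin E_j$ is therefore at most $(k+1)^d/C$. Summing over $i$, we get
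\[
\mu_{kn}^\lambda(A_j+\gamma)\le\mu_n^\lambda(E_j)^k+\frac{k(k+1)^d}{C}=\mu_n^\lambda(E_j)^k+(1-\eps)^k.
\]
By \eqref{eq:uniform}, $\mu_n^\lambda(E_j)>1-\eps$ for large $j\in\mathcal J$. Thus $\mu_n^\lambda$ is small, and so is the equivalent measure $\mu_n$.

By hypothesis, $\nu_0\ll\sum_n2^{-n}\mu_n$. Hence, for some $n$, the minimum $\rho=\nu_0\wedge\mu_n$ charges $\{h>0\}$, and $\rho(B_j)\to\int h\,d\rho>0$ along $\mathcal J$. Both $\rho\le\mu_n$ and $\rho*\rho\le\mu_n*\mu_n$ are small, because $\mu_n*\mu_n$ is the image of $\mu_{2n}$ under $x\mapsto2x$. Lemma~\ref{lem:freiman} now applies to $\rho$.
\end{proof}

In the next two lemmas we assume that the conditions of Theorem~\ref{thm:main} hold with $x_0=0$. We give $H=V\oplus D$ the product topology in which $D$ is discrete, and we write $\mathcal S$ for the support of $\mu$ in this topology. Let $U_r$ be the open ball of radius $r$ about the origin of $V$. Fix $z\in H\cap\Omega$ and put $W_k=S_k-kz$.

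\begin{lemma}\label{lem:irred}
For every compact set $K\subset H$ there are $k$ and $c\in(0,1)$ such that the law of $W_k$ dominates $c\,m$ on $K$.
\end{lemma}

\begin{proof}
Let $\Sigma_k$ be the open set of points of $H$ near which the law of $W_k$ dominates a positive multiple of $m$. Then
\begin{equation}\label{eq:sigma}
\Sigma_k+(\mathcal S-z)\subset\Sigma_{k+1},\qquad\Sigma_k+\Sigma_l\subset\Sigma_{k+l}.
\end{equation}
By (a) and the lower bound in \eqref{eq:cramer}, some $\mu_n$ has a nonzero $m$-absolutely continuous part. The convolution of two bounded integrable functions is continuous, so $\Sigma_k\ne\emptyset$ for all $k\ge n_0:=2n$.

First, we show that $\mathcal S-z$ points in all directions. Choose a $\Q$-basis of $D$, and embed $H$ in the direct sum $E$ of $V$ and the real vector space freely generated by this basis. The forms on $H$ are the restrictions of the linear functionals on $E$. Let $\mathcal C$ be the convex hull of $\mathcal S$ in $E$.

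By (b), every element of $D$ is the projection of a finite sum of points of $\mathcal S$. Together with \eqref{eq:sigma}, this shows that some $\mu_k$ dominates a positive multiple of $m$ on a ball $v+U_r\subset V$. The convex set $\mathcal C$ contains almost every point of this ball, hence all of it. So the convex cone generated by $\mathcal C-v$ contains $V$. By (b) it also projects onto $E/V$, and therefore it equals $E$. In other words, $v$ is an algebraically interior point of $\mathcal C$.

If $z$ were not algebraically interior to $\mathcal C$, the Hahn--Banach theorem would give a nonzero form $\ell$ with $\ell(X_1)\le\ell(z)$ almost surely. By (c), $\ell$ would be the restriction of a nonzero linear functional on $\R^d$, contradicting $z\in\Omega$. Thus the convex cone generated by $\mathcal S-z$ is $E$.

Second, let $G$ be the closure in $H$ of the semigroup generated by $\mathcal S-z$. We show that $G=H$. By the first step, every $y_1\in\mathcal S-z$ occurs in a finite relation $\sum_i\alpha_iy_i=0$ in $E$, with $\alpha_i>0$ and $y_i\in\mathcal S-z$. By Dirichlet's approximation theorem, along a sequence of integers $q\to\infty$ there are positive integers $k_i$ with $k_i-q\alpha_i\to0$. All coordinates of $\sum_ik_iy_i$ then tend to zero. Those along the basis of $D$ are finitely many rationals with bounded denominators, so they eventually vanish. Hence $\sum_ik_iy_i\to0$ in $H$, and $-y_1\in G$.

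It follows that $G$ is a group. It contains the nonempty open set $\Sigma_{n_0}$, and therefore $V$. It also contains $\mathcal S-\mathcal S$. By (b), $H/G$ is generated by the common class of the points of $\mathcal S$. Being cyclic and divisible, it is trivial. Now \eqref{eq:sigma} gives $\bigcup_k\Sigma_k=H$.

Third, let $g$ be the greatest common divisor of the semigroup $\{k:0\in\Sigma_k\}$. If $w\in\Sigma_k\cap\Sigma_{k'}$ and $-w\in\Sigma_l$, then $g$ divides $k+l$ and $k'+l$. Sending $w\in\Sigma_k$ to $k$ modulo $g$ thus defines a homomorphism $H\to\Z/g\Z$. It vanishes because $H$ is divisible. So $g$ divides every $k\ge n_0$, that is, $g=1$. Consequently, for all large $l$ we have $0\in\Sigma_l$, and $\Sigma_k\subset\Sigma_{k+l}$ for every $k$. By compactness, $K$ lies in a single $\Sigma_k$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:density}
For every $\eps>0$ there is $\eta>0$ such that, for all large $n$,
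\[
\mu_n(A)\ge e^{-n(\Lambda^*(z)+2\eps)}\,m(A)\qquad\text{for all Borel sets }A\subset z+U_\eta.
\]
\end{lemma}

\begin{proof}
Put $\xi_i=X_i-z$ and $\beta=e^{-\Lambda^*(z)-\eps}<1$. We first find a compact set $K\subset H$ such that
\begin{equation}\label{eq:trunc}
\EE\bigl[e^{\ell(\xi_1)};\,\xi_1\in K\bigr]\ge\beta\qquad\text{for every form $\ell$ on }H.
\end{equation}
Suppose that there is none. Take compact sets $K_j\uparrow H$ and forms $\ell_j$ that violate \eqref{eq:trunc} for $K_j$. Let $\|\ell_j\|$ be the norm of $\ell_j$ on $V$. Given $w\in H$ and $r>0$, Lemma~\ref{lem:irred} provides $k$ with $2\delta:=\PP(W_k\in w+U_r)>0$. For large $j$,
\[
1\ge\EE\bigl[e^{\ell_j(W_k)};\,\xi_1,\dots,\xi_k\in K_j\bigr]\ge\delta\,e^{\ell_j(w)-r\|\ell_j\|}.
\]
Taking $r=1/(2d)$, and letting $w$ run through an orthonormal basis of $V$ and its negative, we see that $\|\ell_j\|$ is bounded. Then $\ell_j(w)$ is bounded for every $w\in H$. As $D$ is countable, a subsequence converges pointwise to a form $\ell$, and $\EE e^{\ell(\xi_1)}\le\beta$ by Fatou's lemma. By (c), $\ell$ is linear, so $\EE e^{\ell(\xi_1)}\ge e^{-\Lambda^*(z)}>\beta$. This contradiction proves \eqref{eq:trunc}.

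The set $\pi K$ is finite. We may therefore identify the group $L$ generated by $V$ and $K$ with $\R^p\times\Z^q$, where $m$ becomes the product of Lebesgue and counting measure. Every linear functional on $\R^{p+q}$, restricted to $L$, extends to a form on $H$. Put $\Delta(R)=L\cap[-R,R]^{p+q}$. Apply the lower bound in \eqref{eq:cramer} to the law of $\xi_1$ conditioned on $K$, regarded as a law on $\R^{p+q}$. In view of \eqref{eq:trunc}, for each fixed $\eta>0$,
\begin{equation}\label{eq:box}
\PP\bigl(W_k\in\Delta(\eta k)\bigr)\ge\beta^ke^{-o(k)}.
\end{equation}

By Lemma~\ref{lem:irred}, there are $k_0$ and $c\in(0,1)$ such that the law of $W_{k_0}$ dominates $c\,m$ on $\Delta(2)$. For integers $R\ge1$ we have $1_{\Delta(R)}*1_{\Delta(2)}\ge1$ on $\Delta(R+1)$, as one checks in each coordinate. By induction, the law of $W_{lk_0}$ dominates $c^lm$ on $\Delta(l+1)$.

Choose $\eta>0$ with $4\eta k_0<1$ and $c^{2\eta}>e^{-\eps}$. Write $n=k+lk_0$ with $l=\lceil2\eta n\rceil$. Use \eqref{eq:box} for the first $k$ steps and the last estimate for the remaining ones. This shows that the law of $W_n$ dominates $c^l\beta^ne^{-o(n)}m$ on $\Delta(\eta n)$. If $A\subset z+U_\eta$, then $n(A-z)$ lies in this box and has measure at least $m(A)$.
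\end{proof}

We can now assemble the two directions.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} After a translation, $x_0=0$. Let $\overline A\subset\Omega$ be compact, and put $c=m\text{-}\!\essinf_A\Lambda^*$. The set $N=A\cap\{\Lambda^*<c\}$ is $m$-null, so $\mu_n(N)\le\mu_n^s(\overline A)$, which decays superexponentially by (a). By continuity, $\Lambda^*\ge c$ on the closure of $A\setminus N$. Hence \eqref{eq:cramer} gives $\limsup_n\frac1n\log\mu_n(A)\le-c$.

If $c<\infty$ and $\eps>0$, there is $z\in A\cap H$ with $\Lambda^*(z)<c+\eps$ and $m(A\cap(z+U_\eta))>0$ for all $\eta>0$. Lemma~\ref{lem:density} gives $\liminf_n\frac1n\log\mu_n(A)\ge-c-3\eps$. This proves \eqref{eq:LDP} for the pair $(m,\Lambda^*)$.

\emph{Necessity.} We may assume that $\nu$ is finite and, by Lemma~\ref{lem:tilt}, that $I=\Lambda^*$. A convex set $C$ satisfies $\mu_{kN}(C)\ge\mu_N(C)^k$. Therefore \eqref{eq:LDP} shows that, for compact convex sets $C\subset\Omega$,
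\begin{equation}\label{eq:convex}
\mu_N(C)>0\text{ for some }N\ \Longrightarrow\ \nu(C)>0\text{ and }\mu_k(C)>0\text{ for all large }k.
\end{equation}

Fix a closed ball $K_0\subset\Omega$. By Lemma~\ref{lem:tilt}, Lemma~\ref{lem:flat} applies to $\nu_0=\nu(\,\cdot\cap K_0)/\nu(K_0)$ and $\Gamma=\{0\}$. We obtain $n$ and a nonzero measure $\sigma\le\mu_n$ that is carried by $K_0$ and is absolutely continuous on an affine space $x_0+V$. Translate so that $x_0=0$. By \eqref{eq:convex}, $\nu(K_0\cap V)>0$. Lemma~\ref{lem:tilt} then gives $\lambda$ with
\begin{equation}\label{eq:return}
\PP^\lambda(\pi S_k=0)^{1/k}\longrightarrow1.
\end{equation}

First, we construct $D$ and prove (b). Let $T$ be the set of atoms of $\pi X_1$. By Fubini's theorem, the event $\{\pi S_k=0,\ \pi X_i\notin T\}$ is null for each $i\le k$. Thus $\PP^\lambda(\pi S_k=0)\le\PP^\lambda(\pi X_1\in T)^k$, and \eqref{eq:return} forces $\pi X_1\in T$ almost surely. Let $D$ be the semigroup generated by $T$. If $t\in T$ and $-t\notin D$, then $\PP^\lambda(\pi S_k=0)\le\PP^\lambda(\pi X_1\ne t)^k$, contrary to \eqref{eq:return}. So $D$ is a countable group.

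To see that $D$ is divisible, let $t\in T$, and choose a compact convex set $B\subset t+V$ with $\mu(B)>0$. For large integers $l$, the compact convex set
\[
C=(1-1/l)(K_0\cap V)+B/l
\]
lies in $\Omega$. It satisfies $\pi C=\{t/l\}$ and $\mu_{nl}(C)\ge\mu_n(K_0\cap V)^{l-1}\mu(B)^n>0$. By \eqref{eq:convex}, $kt/l\in D$ for all large $k$, whence $t/l\in D$. Taking for $l$ a large multiple of a given integer $q$, we get $t/q\in D$. Thus $D$ is a $\Q$-linear space, $H=V\oplus D$ carries $\mu$, and (b) holds.

Second, we prove (a). Let $N\subset H$ be an $m$-null Borel set that carries all the measures $\mu_k^s$. Multiplication by $k$ is a bijection of $H$ that preserves $m$-null sets in both directions. So, for any $\lambda$ with $\Lambda(\lambda)<\infty$, the number $\mu_k^\lambda(N)$ is the $m$-singular mass of the law of $S_k$ under $\PP^\lambda$. These masses are submultiplicative in $k$, and $\mu_n^\lambda(N)<1$ because $\sigma\le\mu_n$. Hence $\lim_k\mu_k^\lambda(N)^{1/k}<1$ for every such $\lambda$. By Lemma~\ref{lem:tilt}, $\nu(N\cap\Omega)=0$. Applying \eqref{eq:LDP} to $N\cap K$ gives (a).

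Third, we prove (c). Let $\ell$ be a form with $\EE e^{\ell(X_1)}<\infty$, and put $\widetilde X=(X_1,\ell(X_1))\in\R^{d+1}$. We claim that $\widetilde X$ is carried by an affine hyperplane. Suppose not, and let $\widetilde\Omega$ and $\widetilde\Lambda^*$ be the objects associated with its law. Take $(x,s)\in\widetilde\Omega$, so that $x\in\Omega$, and a small ball $B$ about $(x,s)$. Forms are Borel and $\Q$-linear. Hence $A=\{y\in H:(y,\ell(y))\in B\}$ is a Borel set, and $\mu_k(A)$ is the probability that the mean of $k$ copies of $\widetilde X$ lies in $B$. By \eqref{eq:cramer} and \eqref{eq:LDP},
\[
\nu\text{-}\!\essinf_A\Lambda^*=\inf_B\widetilde\Lambda^*<\infty.
\]
Shrinking $B$, we find that $\widetilde\Lambda^*(x,s)=\Lambda^*(x)$ throughout $\widetilde\Omega$.

Fix such an $x$. Since $\widetilde\Lambda^*(x,s)\ge s-\log\EE e^{\ell(X_1)}$, the number $\bar s=\sup\{s:(x,s)\in\widetilde\Omega\}$ is finite. Lower semicontinuity gives $\widetilde\Lambda^*(x,\bar s)\le\Lambda^*(x)$. A supporting hyperplane at $(x,\bar s)$ provides $\theta\ne0$ such that $Y=\langle\theta,\widetilde X-(x,\bar s)\rangle\le0$ almost surely, and $\PP(Y<0)>0$ by our supposition. If $\lambda$ attains the supremum defining $\Lambda^*(x)$, then
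\[
e^{-\widetilde\Lambda^*(x,\bar s)}\le\EE e^{\langle\lambda,X_1-x\rangle+Y}<\EE e^{\langle\lambda,X_1-x\rangle}=e^{-\Lambda^*(x)}.
\]
This contradiction proves the claim.

As $\mu$ itself is not carried by a hyperplane, there are $\lambda$ and $b$ such that the form $\ell'=\ell-\langle\lambda,\cdot\rangle$ satisfies $\ell'(X_1)=b$ almost surely. Then $\ell'=b$ almost everywhere for $\mu_n$, and hence for $\sigma$. Since $\sigma$ is nonzero and absolutely continuous on $V$, we get $\ell'=0$ on $V$ and $b=0$. Thus $\ell'$ vanishes on $T$, and so on $H$. This is (c).

\emph{Uniqueness.} For any admissible pair, Lemma~\ref{lem:tilt} identifies $I$ on $\Omega$. It follows that a Borel set with compact closure in $\Omega$ is $\nu$-null exactly when the limit in \eqref{eq:LDP} is $-\infty$. The same is true of $m$, so the two measures are equivalent on $\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
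(i) Suppose that a sharp LDP holds. Then Theorem~\ref{thm:main} applies, and every $m$-null subset of $\Omega$ is $\nu$-null. Applying \eqref{eq:LDP} to one that carries the restrictions of all $\mu_n^s$ to $\Omega$ gives $\mu_n^s(\Omega)^{1/n}\to0$.

Conversely, take $I=\Lambda^*$, and let $\nu$ be the restriction of $m$ to $\Omega$ plus a unit mass at each finite endpoint of $\Omega$. All the $\mu_n$ are carried by $\overline\Omega$, and at an endpoint $a$ we have $\mu_n(\{a\})=\mu(\{a\})^n=e^{-n\Lambda^*(a)}$. It remains to treat $A\subset\Omega$. The lower bound follows from Theorem~\ref{thm:main} by exhausting $\Omega$ with compact sets. For the upper bound, let $c=m\text{-}\!\essinf_A\Lambda^*$. Then
\[
\mu_n(A)\le\mu_n^s(\Omega)+\mu_n(\{\Lambda^*\ge c\})\le\mu_n^s(\Omega)+2e^{-nc}.
\]
Here we used inner regularity and Chernoff's inequality $\mu_n(F)\le2e^{-n\inf_F\Lambda^*}$, which holds for every law on $\R$ and every closed set $F$; see \cite[Section~2.2.1]{DZ}.

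(ii) If $x\notin\Omega$, there is $\theta$ with $\langle\theta,X_1-x\rangle<0$ almost surely, so $\Lambda^*(x)=\infty$. Hence $K_c=\{\Lambda^*\le c\}$ is a compact subset of $\Omega$, and $\{\Lambda^*\ge c\}$ is closed. By \eqref{eq:cramer}, $\mu_n(\R^d\setminus K_c)\le e^{-nc+o(n)}$. Apply the local sharp LDP, with $(\nu,I)=(m,\Lambda^*)$, to $A\cap K_c$, and let $c\to\infty$.

Finally, if $\mu$ vanishes on hyperplanes, the only possible group is $H=\R^d$, for which (b) and (c) are automatic. If $d=1$, then $\mu_n^s(\Omega)=s_n$. If $\Lambda$ is finite near the origin, the bound on $\mu_n(\R^d\setminus K_c)$ shows that (a) is equivalent to \eqref{eq:rad}.
\end{proof}

\section{Proof of the complementary results}

\begin{proof}[Proof of Theorem~\ref{thm:repr}]
Clearly $J(A\cup B)=\min\{J(A),J(B)\}$. We claim that
\begin{equation}\label{eq:maxitive}
J\Bigl(\bigcup_kA_k\Bigr)=\inf_kJ(A_k)
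\end{equation}
for every sequence of measurable sets, which we may take to be disjoint. Write $A$ for the union, and suppose that $J(A)<a<b<\inf_kJ(A_k)$. Starting with $k_0=0$, choose alternately increasing integers $n_i$ and $k_i$ such that
\[
P_{n_i}(A)\ge e^{-av_{n_i}},\qquad
P_{n_i}\Bigl(\bigcup_{k\le k_{i-1}}A_k\Bigr)\le e^{-bv_{n_i}},\qquad
P_{n_i}\Bigl(\bigcup_{k>k_i}A_k\Bigr)\le e^{-bv_{n_i}}.
\]
Let $B$ be the union of the $A_k$ with $k_{i-1}<k\le k_i$ for some even $i$. Then $P_{n_i}(B)\ge e^{-av_{n_i}}-2e^{-bv_{n_i}}$ for even $i$, while $P_{n_i}(B)\le2e^{-bv_{n_i}}$ for odd $i$. So the limit $J(B)$ does not exist. This contradiction proves \eqref{eq:maxitive}.

For rational $c\ge0$, the sets with $J\ge c$ therefore form a $\sigma$-ideal, which contains the $\nu$-null sets. It has a member $L_c$ of maximal $\nu$-measure, and $J(A)\ge c$ if and only if $\nu(A\setminus L_c)=0$. Put $I=\sup_cc\,1_{L_c}$. If $J(A)\ge c$, then $I\ge c$ almost everywhere on $A$. If $I>c$ almost everywhere on $A$, then $A$ lies in $\bigcup_{c'>c}L_{c'}$ up to a null set, so $J(A)\ge c$. Hence $J(A)=\nu\text{-}\!\essinf_AI$.
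\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(i)]
Sufficiency follows from Corollary~\ref{cor:global}. For necessity, let $\Gamma$ be the $\Q$-span of the values of the terms of the series. It is countable. As in the theorem of Jessen and Wintner \cite{JW}, Kolmogorov's zero--one law gives $\mu_n(A+\Gamma)\in\{0,1\}$ for every Borel set $A$.

Take $J$, $\nu$ and $I$ from Theorem~\ref{thm:repr}. Since $J(\R)=0$, some bounded Borel subset of $\{I<\infty\}$ has positive $\nu$-measure. Let $\nu_0$ be $\nu$ conditioned on this set. If $\nu_0(A)>0$, then $J(A)<\infty$. So, for large $n$, we have $\mu_n(A)>0$ and hence $\mu_n(A+\Gamma)=1$. By \eqref{eq:maxitive}, $\inf_{\gamma\in\Gamma}J(A+\gamma)=0$, which is \eqref{eq:subexp} with $\lambda=0$.

By Lemma~\ref{lem:flat}, some $\mu_n$ dominates a flat measure. As $\mu_n$ has no atoms, this measure is absolutely continuous on $\R$. If $\mu_n$ charged a Lebesgue-null set $N$, it would be carried by the null set $N+\Gamma$, which is impossible. Thus $\mu_n$ is absolutely continuous.
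\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(ii)]
We give each summand a type in $(0,1)$, in such a way that the summand of highest type absorbs the others.

\emph{Construction.} Put $b_k=(2^k)!$ and, for $0<t\le1$,
\[
G_k(t)=b_k^{-\lfloor tk\rfloor}\Z\cap\bigl[0,b_k^{\lfloor tk\rfloor}\bigr).
\]
These finite sets increase with $t$. Choose positive rationals $\delta_k$ that decrease so fast that $\bigl(\prod_{i\le k}b_i^{2i}\bigr)\sum_{i>k}\delta_ib_i^i\to0$. Let $Y_t=\sum_k\delta_ku_k$, where the digits $u_k$ are independent and uniform on $G_k(t)$. All the $Y_t$ take values in the set $\{\sum_k\delta_ku_k:u_k\in G_k(1)\}$, which is Lebesgue-null by the choice of $\delta_k$. They have no atoms, since $|G_k(t)|\to\infty$.

Call $h$ a \emph{$(t,k_0)$-shift} if $h=\sum_{k\ge k_0}\delta_kh_k$ with $h_k\in b_k^{-\lfloor tk\rfloor}\Z$ and $0\le h_k\le b_k^{\lfloor tk\rfloor-1}$. The laws of $u_k$ and $u_k+h_k$ are then within $1/b_k$ in total variation. Hence, for all Borel sets $B$,
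\begin{equation}\label{eq:shift}
|\PP(Y_t+h\in B)-\PP(Y_t\in B)|\le\eps(k_0):=\sum_{k\ge k_0}b_k^{-1}.
\end{equation}

Let $p$ be a probability on $\Q_{>0}\times\Q$ that charges every point; it will be specified below. Let $\rho_t$ be the law of $qY_t+r$, where $(q,r)$ has law $p$ and is independent of $Y_t$. Set $\mu=\int_0^1\rho_t\,dt$. This law is nonatomic and singular. We write $X_i=q_iY^{(i)}+r_i$, where $Y^{(i)}$ has a uniformly distributed type $\tau_i$ and digits $u_k^{(i)}$.

For a Borel set $A$, let $\Theta_A=\{t:\rho_t(A)>0\}$. Let $t_A$ be the Lebesgue essential supremum of $\Theta_A$, with $t_A=0$ if $\Theta_A$ is null. We show that, for a suitable $p$,
\begin{equation}\label{eq:exotic}
\lim_{n\to\infty}\frac1n\log\mu_n(A)=\log t_A\qquad\text{for every Borel set }A.
\end{equation}

\emph{Upper bound.} Almost surely the largest type $t=\tau_{i_0}$ among the first $n$ is attained only once. Condition on everything except the digits of $Y^{(i_0)}$. For all large $k$, the numbers $h_k=\sum_{i\ne i_0}(q_i/q_{i_0})u_k^{(i)}$ satisfy the requirements in the definition of a shift. Indeed, eventually $\lfloor\tau_ik\rfloor\le\lfloor tk\rfloor-2$ for $i\ne i_0$, the denominators of the ratios $q_i/q_{i_0}$ divide $b_k$, and the sum of these ratios is at most $b_k$.

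Thus, for every large $k_0$, we can write $S_n/n=q(Y^{(i_0)}+h)+r$ with $q>0$ and $r$ rational and $h$ a $(t,k_0)$-shift. If $t\notin\Theta_A$, then $\PP(qY_t+r\in A)=0$. By \eqref{eq:shift}, the conditional probability that $S_n/n\in A$ is then at most $\eps(k_0)$ for every large $k_0$, so it is zero. Therefore
\[
\mu_n(A)\le\PP\Bigl(\max_{i\le n}\tau_i\in\Theta_A\Bigr)\le t_A^n.
\]
In particular $\mu_n\ll\mu$, so all convolution powers of $\mu$ are nonatomic and singular.

\emph{Choice of $p$.} Consider the countably many tuples $\alpha=(F,q,r,s,k_0)$, where $F\subset\Q_{>0}\times\Q$ is finite and nonempty, $(q,r)\in\Q_{>0}\times\Q$, $s\in\Q\cap(0,1)$ and $k_0\in\mathbb N$. Fix a positive integer $M=M(F,q)$ with $Mq'/q\in\Z$ and $q'/q\le M$ for all $(q',r')\in F$. For $n\ge2$, let $\mathcal E_n$ be the event that $(q_i,r_i)\in F$ and $\tau_i\le s$ for all $i<n$. On $\mathcal E_n$,
\[
S_{n-1}=\sum_{i<n}r_i+nq\sum_k\delta_kw_k,\qquad
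w_k\in\frac{b_k^{-\lfloor sk\rfloor}}{nM}\,\Z\cap\bigl[0,Mb_k^{\lfloor sk\rfloor}\bigr].
\]
For $k\ge k_0$, let $h_k$ be $w_k$ rounded down to a multiple of $b_k^{-\lfloor sk\rfloor-1}$, and put $h=\sum_{k\ge k_0}\delta_kh_k$. The remainder $w_k-h_k$ has at most $nM$ possible values. It vanishes if $2^k\ge nM$, because $nM$ then divides $b_k$. The sum $\sum_{i<n}r_i$ and each $w_k$ with $k<k_0$ have $O_\alpha(n)$ possible values.

Consequently, on $\mathcal E_n$ the number $\zeta=S_{n-1}-nqh$ belongs to a deterministic set $Z_{\alpha,n}\subset\Q$ that does not depend on $p$ and satisfies $\log|Z_{\alpha,n}|=O_\alpha(\log^2n)$. We choose $p$ so that, for some constants $c_\alpha>0$,
\[
p(nq,nr-\zeta)\ge\frac{c_\alpha}{n^2|Z_{\alpha,n}|}\qquad\text{for all }\alpha,\ n\ge2,\ \zeta\in Z_{\alpha,n}.
\]
This is possible because the right sides have sum less than one when $\sum_\alpha c_\alpha\le1$.

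\emph{Lower bound.} Suppose that $t_A>0$. Fix rationals $0<s<s'<t_A$ and a finite nonempty set $F$. There is $(q,r)$ with
\[
\kappa:=\int_{s'}^1\PP(qY_t+r\in A)\,dt>0.
\]
Choose $k_0$ with $\eps(k_0)\le\kappa/2$, $b_{k_0}\ge M$ and $(s'-s)k_0\ge2$. On $\mathcal E_n$, the number $h$ is then a $(t,k_0)$-shift for every $t\ge s'$. If in addition $(q_n,r_n)=(nq,nr-\zeta)$, then $S_n/n=q(Y^{(n)}+h)+r$. Conditioning on the first $n-1$ summands with their types and digits, and using \eqref{eq:shift}, we obtain
\[
\mu_n(A)\ge\bigl(s\,p(F)\bigr)^{n-1}\,\frac{c_\alpha}{n^2|Z_{\alpha,n}|}\,\frac\kappa2.
\]
Hence $\liminf_n\frac1n\log\mu_n(A)\ge\log(s\,p(F))$. Letting $s\uparrow t_A$ and $p(F)\uparrow1$ proves \eqref{eq:exotic}.
\end{proof}

\begin{remark}
The appearance of a Haar measure is particular to sums in finite dimension. For the maximum of $n$ i.i.d.\ variables with any continuous distribution function $F$, the probability of $A$ is $\int_AnF^{n-1}dF$. So the analogue of \eqref{eq:LDP} holds at speed $n$ with $\nu=dF$ and $I=-\log F$, even if $F$ is singular. In $\ell^2$, if $X_1=(2^{-j}\xi_j)_{j\ge1}$ with independent standard Cauchy variables $\xi_j$, then $\mu_n=\mu$. So \eqref{eq:LDP} holds with $\nu=\mu$ and $I=0$, although $\mu$ charges no finite-dimensional affine subspace.
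\end{remark}

\begin{remark}
The closest earlier result known to us is that of Barbe and Broniatowski \cite{BB}. Under their regularity conditions they obtain the limit on all Borel sets, and also asymptotics finer than the logarithmic ones considered here. Like \cite{Z1,Z2}, their theorem gives sufficient conditions, whereas those of Theorem~\ref{thm:main} are also necessary. Petit \cite[Section~7.5]{Pe} asks for which sets the limit exists, and treats convex sets. Slaby \cite{Sl} showed that for $d\ge2$ the upper bound by $-\inf_A\Lambda^*$ can fail even on an open set. Such boundary effects are the reason that Theorem~\ref{thm:main} is local, and we do not classify the global sharp LDP for $d\ge2$ beyond Corollary~\ref{cor:global}(ii).

Several of the tools have precedents. Inverse theorems for measures that grow little under convolution were developed by Tao \cite{Tao} and Hochman \cite{Ho}, and Lemma~\ref{lem:freiman} is in that spirit. Lemma~\ref{lem:density} is related to Stone's local and ratio limit theorems on abelian groups \cite{St}. Condition \eqref{eq:rad} defines the radical of $L^1$ in the measure algebra, where finer locally compact group topologies also arise; see Taylor \cite{Ta}. The proof of Theorem~\ref{thm:repr} combines the gliding hump argument of Nikodym's convergence theorem with the known representation of $\sigma$-maxitive measures, for which see \cite{BCJ}.
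\end{remark}

\end{document}
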